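\documentclass[aps,pre]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb E}
\def\tr{\operatorname{tr}}
\def\cO{\mathcal O}
\def\cF{\mathcal F}
\def\bC{\mathbf C}
\def\bh{\mathbf h}
\def\bv{\mathbf v}
\def\bu{\mathbf u}
\def\bw{\mathbf w}
\def\bI{\mathbf I}
\def\bJ{\mathbf J}
\def\bQ{\mathbf Q}
\def\bA{\mathbf A}
\def\bX{\mathbf X}
\def\bH{\mathbf H}
\def\bL{\mathbf L}
\def\bU{\mathbf U}

\begin{document}

\title{Dimensionality reduction in random deep neural networks at arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field theory predicts that a random deep network lowers the dimensionality $D^l$ of its representations layer by layer. That theory keeps the depth $l$ fixed while the width $N$ diverges. We remove this restriction for tanh networks with Gaussian weights and biases, by proving a recursion for $1/D^l$ with an error bound valid for all $l$ and $N$. For $1\ll l\ll N$, the dimensionality is $N/(\Upsilon l)$ in the ordered phase and $3N/(\Upsilon l)$ at the edge of chaos, with an explicit constant $\Upsilon$. In the chaotic phase it settles at an explicit fraction of $N$, however large the depth. We also solve the ordered phase beyond the range of the recursion. When $l$ is proportional to $N$, the dimensionality converges to a non-constant random variable whose law depends only on $\Upsilon l/N$. When $l\gg N$, it equals $1+e^{-(\Upsilon+o(1))l/N}$.
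\end{abstract}

\maketitle

\textit{Introduction.}---A sensory hierarchy, biological or artificial, re-encodes its input many times. A basic feature of each code is its dimensionality, the number of directions along which the population activity varies appreciably. Some compression can remove irrelevant variability, but unlimited compression leaves a linear readout with a single feature. A theory of deep representations should therefore say how far the compression goes.

Huang~\cite{Huang} studied the participation ratio $D^l$ of the activity covariance in a random network of width $N$. His main formula is equivalent to
\begin{equation}\label{huang}
1/D^{l+1}=1/D^l+\Upsilon/N,
\end{equation}
with a layer-dependent $\Upsilon\ge1$. It is derived by treating pre-activations as Gaussian over the input ensemble and linearizing each neuron around its mean input. Zhou and Huang~\cite{ZH} extended the calculation to correlated synapses, and found a multiplicative factor besides the additive term. Related recursions for covariance and kernel spectra appear in Refs.~\cite{FW,Schroder,Bosch}. In all these works the width diverges at fixed depth.

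Finite-width effects, however, accumulate with depth. They have been studied through expansions in $l/N$~\cite{RYH}, limit theorems for gradients~\cite{HN}, diffusion limits for finitely many inputs with nearly linear activations~\cite{LNR}, and a random-walk calculation for the distance between two inputs~\cite{Caesar}. At fixed width, rank collapse has been related to Lyapunov exponents of matrix products~\cite{Daneshmand,Haas}. To our knowledge, none of these results determines the dimensionality of a nonlinear network when depth and width grow together.

We do so here in two steps. (i) We prove a corrected form of Eq.~(\ref{huang}) in all three dynamical phases. It is accurate at any depth at which it predicts a large dimensionality. (ii) In the ordered phase, which contains the parameters $g=0.8$, $\sigma_b=0.1$ of Ref.~\cite{Huang}, we determine the dimensionality at all remaining depths. The results concern the true covariance in a single realization of the network.

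\textit{A random deep network.}---Fix $g,\sigma_b>0$ and $\phi=\tanh$. The input is $\bh^0=\bv\in\mathbb R^N$, and $\bh^l=\phi(\bw^l\bh^{l-1}+\mathbf b^l)\in\mathbb R^N$. Weights and biases are independent centered Gaussians of variances $g/N$ and $\sigma_b$. Brackets $\langle\cdot\rangle$ average over inputs with the network fixed. Let $\bC^l$ be the covariance of $\bh^l$ under this average, and put
\[
D(\bC)=(\tr\bC)^2/\tr\bC^2,\qquad D^l=D(\bC^l).
\]
We assume that $\bC^0\ne0$ and that, for each $p$, two independent inputs satisfy
\begin{equation}\label{input}
\bigl\||\bv_1|^2/N-1\bigr\|_p+\|\bv_1\cdot\bv_2/N\|_p\le A_pN^{-1/2},
\end{equation}
where $\|\cdot\|_p$ is the $L^p$ norm and $A_p$ does not depend on $N$. By hypercontractivity, this covers centered Gaussian inputs with $\tr\bC^0=N$ and $\tr(\bC^0)^2=O(N)$, hence the weakly correlated ensemble of Ref.~\cite{Huang}. It also covers uniform binary inputs.

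Let $Z,Z'$ be independent standard normals. Starting from $\bar q_0=\sigma_b+g$ and $\Delta_0=g$, set $z=\sqrt{\bar q_l-\Delta_l}\,Z+\sqrt{\Delta_l}\,Z'$ and $\nu_l=\operatorname{Var}(\phi(z)|Z)$. Thus $Z$ labels the neuron and $Z'$ the input. Define
\begin{gather}
\bar q_{l+1}=\sigma_b+g\E\phi(z)^2,\quad \Delta_{l+1}=g\E\nu_l,\quad
\gamma_l=\frac{\Delta_l\,\E\bigl(\E[\phi'(z)|Z]^2\bigr)}{\E\nu_l},\quad
\Upsilon_l=\frac{\E\nu_l^2}{(\E\nu_l)^2},\label{mf}\\
R_0=1/D^0,\qquad R_{l+1}=\gamma_l^2R_l+\Upsilon_l/N.\label{R}
\end{gather}
As $\Delta_l\to0$, Eq.~(\ref{R}) reduces to Eq.~(\ref{huang}). The sequence $\bar q_l$ has a limit $q_*$, and we put
\[
\chi=g\E\phi'(\sqrt{q_*}Z)^2,\qquad
\Upsilon=\frac{\E\phi'(\sqrt{q_*}Z)^4}{[\E\phi'(\sqrt{q_*}Z)^2]^2}.
\]
The network is ordered, critical or chaotic according to whether $\chi<1$, $\chi=1$ or $\chi>1$~\cite{Poole}. In the chaotic phase, $\gamma_l$ and $\Upsilon_l$ converge to limits $\gamma_*\in(0,1)$ and $\Upsilon_*\ge1$ (appendix~\ref{maps}).

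\begin{theorem}\label{T1}
There is a constant $K$, depending only on $g$, $\sigma_b$ and $(A_p)$, such that for all $N$, all $l\ge0$ and all $0<u\le1$,
\begin{equation}\label{main}
\mathbb P\bigl(|R_lD^l-1|>u\bigr)\le KR_l/u^2.
\end{equation}
In particular, as $l,N\to\infty$, the following holds in probability:
\begin{equation}\label{three}
D^l=(1+o(1))\times
\begin{cases}
N/(\Upsilon l),&\chi<1\text{ and }l=o(N),\\
3N/(\Upsilon l),&\chi=1\text{ and }l=o(N),\\
N(1-\gamma_*^2)/\Upsilon_*,&\chi>1,\text{ with no restriction on }l.
\end{cases}
\end{equation}
\end{theorem}

Two effects compete in Eq.~(\ref{R}). Random weights create correlations, adding $\Upsilon_l/N$, while the nonlinearity removes a fraction $1-\gamma_l^2$ of those already present. This fraction is exponentially small in the ordered phase, close to $2/l$ at criticality, and bounded below in the chaotic phase. Reference~\cite{Huang} suggested that the dimensionality levels off in deep layers. Theorem~\ref{T1} shows that a plateau of order $N$ exists exactly when $\chi>1$.

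The proof (appendices~\ref{pair} and~\ref{four}) writes $1/D^l$ as the normalized mean square of an overlap among four inputs. Similar representations are used in field-theoretic calculations for recurrent networks~\cite{Clark,Zhao}. The main task is to control this overlap at all depths, relative to distances that may themselves be exponentially small.

\textit{A network as deep as it is wide, or deeper.}---For $\chi\le1$ the recursion must fail at depths of order $N$, because $R_l$ then exceeds one while $D^l\ge1$. To describe what replaces it, let $\mathbf B$ be a symmetric $n\times n$ Brownian motion with $\E B_{ab}(t)B_{cd}(t)=t(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$. Define, in the It\^o sense,
\begin{equation}\label{sde}
d\bL=\tfrac12\,d\mathbf B\,\bL,\qquad \bL(0)=\bI,\qquad \bH_n(t)=e^{-(n+1)t/4}\,\bL^T\bL.
\end{equation}

\begin{theorem}\label{T2}
For each $t>0$, $D(\bH_n(t))$ converges in law as $n\to\infty$ to a random variable $\mathcal D(t)$. This variable is not almost surely constant, and $\E\mathcal D(t)\le9+1/t$. If $\chi<1$, $N\to\infty$ and $l/N\to\tau\in(0,\infty)$, then $D^l$ converges in law to $\mathcal D(\Upsilon\tau)$.
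\end{theorem}

Thus the dimensionality stops being self-averaging at every positive depth-to-width ratio, and the range $l=o(N)$ in the first line of Eq.~(\ref{three}) is optimal. The limit forgets the input ensemble. The network parameters enter only through the clock $\Upsilon l/N$.

\begin{theorem}\label{T3}
If $\chi<1$, $N\to\infty$ and $l/N\to\infty$ at any rate, then
\[
\frac Nl\ln(D^l-1)\to-\Upsilon\quad\text{in probability.}
\]
\end{theorem}

For both theorems we show that an ordered network eventually acts on the whole input ensemble through one Jacobian. Up to a scalar, the Gram matrix of $n$ vectors transported by this Jacobian follows Eq.~(\ref{sde}). The logarithm of their squared volume changes at the rate $n\mu'-\Upsilon n(n+1)/(2N)$ per layer, to leading order, where $\mu'$ does not depend on $n$. Since $1-1/D^l$ compares squared areas with fourth powers of lengths, $\mu'$ cancels and $-\Upsilon/N$ remains (appendices~\ref{frames} and~\ref{deep}).

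For products of independent Gaussian matrices, the equal spacing of the top Lyapunov exponents goes back to Newman~\cite{Newman}. The scaling limit of $1/D$ for such products is studied, as a purity, in the theory of monitored quantum systems~\cite{DeLuca,Gerbino}. What we add is the proof that a nonlinear network, whose Jacobian factors are dependent, falls into this class, together with its clock.

\textit{Summary.}---We have determined the dimensionality of a wide random tanh network at every depth, provided $\chi\ne1$. A chaotic network keeps an extensive representation indefinitely. In an ordered network, the constant $\Upsilon$ identified in Ref.~\cite{Huang} governs three successive regimes: a deterministic $1/l$ decay, a random crossover, and an exponential collapse to one dimension. At $\chi=1$ our asymptotics cover $l=o(N)$ only. Larger critical depths, zero bias variance and trained networks are not treated.

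\appendix

\section{Properties of the mean-field maps}\label{maps}

Constants $c>0$ and $K<\infty$ may change from line to line. They may depend on $g,\sigma_b,(A_p)$, the order $p$ of a moment and the size $n$ of a frame, but never on $N$ or the depth. Since $R_l\ge1/N$, we may assume that $N$ is large.

We use Gaussian interpolation (Price's theorem). If $F$ is smooth with polynomially bounded derivatives, its mean $\E_\Xi F$ under $\mathcal N(0,\Xi)$ is smooth on the closed cone $\Xi\succeq0$. Its derivative in a direction $\Theta$ is $\frac12\sum_{jk}\Theta_{jk}\E_\Xi\partial_j\partial_kF$.

Put $\mathcal I=[\sigma_b,\sigma_b+2g]$, $\lambda=g/(g+\sigma_b)$, and
\[
V(q)=\sigma_b+g\E\phi(\sqrt qZ)^2,\quad \chi(q)=g\E\phi'(\sqrt qZ)^2,\quad \chi_\parallel(q)=g\E Z^2\phi'(\sqrt qZ)^2.
\]
On $\mathcal I$ we have
\begin{equation}\label{V}
0<qV'\le\lambda V,\qquad qV'^2\le\lambda V\chi_\parallel,\qquad \chi_\parallel(q)\le\chi(q)-c.
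\end{equation}
Indeed, $V$ is concave because $\phi(x)\phi'(x)/x$ decreases in $|x|$, so $qV'\le V-\sigma_b\le\lambda V$. The second bound is Cauchy--Schwarz applied to $\sqrt qV'=g\E Z\phi\phi'$. The third holds because $\phi'^2$ strictly decreases in $|x|$. In particular, $V$ is a $\lambda$-contraction in the variable $\ln q$, and $\bar q_l=q_*+O(\lambda^l)$.

Let $(z_1,z_2)$ be centered Gaussian with variances $q_1,q_2$ and $\E(z_1-z_2)^2=s$. Define
\[
G(q_1,q_2,s)=g\E[\phi(z_1)-\phi(z_2)]^2,\qquad f(q,s)=G(q,q,s),\qquad a(q,s)=f(q,s)/s.
\]
All derivatives of $G$ are bounded, and $\partial_sG=g\E\phi'(z_1)\phi'(z_2)>0$. The function $a$ is smooth, with $a(q,0)=\chi(q)$. Write $q=(q_1+q_2)/2$ and $r=q_1-q_2$. Since $G$ is even in $r$,
\begin{equation}\label{even}
G=f(q,s)+O(r^2).
\end{equation}
With $\zeta=(z_1-z_2)/\sqrt s$, the mean value theorem gives
\begin{equation}\label{sandwich}
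\zeta^2e^{-4|z_1|-4|z_2|}\le[\phi(z_1)-\phi(z_2)]^2/s\le\zeta^2.
\end{equation}
For $q_1,q_2\in\mathcal I$, the middle term therefore has a bounded moment of order $-1/4$, and $cs\le G\le gs$. Also $\rho=r/\sqrt s$ is bounded, since $s\ge(\sqrt{q_1}-\sqrt{q_2})^2$.

For $q\in\mathcal I$, $0\le\bar s\le2q-\sigma_b$ and $0\le s\le4q$ with $s\ne\bar s$, we claim that
\begin{equation}\label{mono}
\frac{a(q,\bar s)-a(q,s)}{s-\bar s}\ge c.
\end{equation}
Let $c_k$ be the orthonormal Hermite coefficients of $\phi(\sqrt q\,\cdot)$. Then $a=(g/q)\sum_{k\text{ odd}}c_k^2P_k(x)$, where $x=1-s/(2q)$ and $P_k(x)=1+x+\dots+x^{k-1}$. For odd $k$, $P_k$ is nondecreasing on $[0,1]$ and at most $P_k(0)$ on $[-1,0]$. Its divided difference between $x$ and $\bar x=1-\bar s/(2q)\ge c$ is thus nonnegative. For $k=3$ it equals $1+x+\bar x\ge\bar x$. Finally, $c_3$ is a positive multiple of $\E Z\phi''(\sqrt qZ)<0$, so it is bounded away from zero on $\mathcal I$. This proves Eq.~(\ref{mono}).

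Set $\bar s_l=2\Delta_l$. Equation~(\ref{mf}) gives
\[
\bar s_{l+1}=f(\bar q_l,\bar s_l),\qquad \bar s_l\le2\bar q_l-2\sigma_b,\qquad
\gamma_l=\partial_sf/a=1+\bar s_l\,\partial_sa/a,
\]
with the functions evaluated at $(\bar q_l,\bar s_l)$. Hence $c\le\gamma_l\le1$. Since $\nu_l\le\Delta_l$ and $\E\nu_l\ge c\Delta_l$, we also have $1\le\Upsilon_l\le K$. If $\Delta_l\to0$, then $\Upsilon_l\to\Upsilon$.

Equation~(\ref{input}) gives $1\le NR_0\le K$, so the limits below are uniform in $N$. With $a_*=a(q_*,\cdot)$, we have $\bar s_{l+1}=\bar s_la_*(\bar s_l)[1+O(\lambda^l)]$ for large $l$. We apply Eq.~(\ref{mono}) in each phase.

If $\chi<1$, then $\bar s_l$ decays exponentially, and $a_*(s)=\chi+O(s)$ gives $\bar s_l\asymp\chi^l$. Thus $1-\gamma_l=O(\chi^l)$ and $NR_l/l\to\Upsilon$.

If $\chi=1$, then $1/\bar s_{l+1}=(1/\bar s_l+\kappa_l)[1+O(\lambda^l)]$ with $c\le\kappa_l\le K$. Hence $\bar s_l\asymp1/l$, and then $\kappa_l\to-a_*'(0)$. This gives the known rate $\bar s_l\sim1/(|a_*'(0)|l)$~\cite{Hayou}, and so $\gamma_l=1-(1+o(1))/l$. The sequence $x_l=NR_l/l$ obeys $x_{l+1}-x_l=[\Upsilon+o(1)-(3+o(1))x_l]/l$, and therefore tends to $\Upsilon/3$.

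If $\chi>1$, then $a_*(s_*)=1$ for some $s_*\in(0,2q_*-2\sigma_b]$, since $f$ increases in $s$ and $f(q_*,2q_*)=2q_*-2\sigma_b$. The sequence $x_l=|\ln(\bar s_l/s_*)|$ obeys $x_{l+1}\le x_l-c\min(x_l,1)+O(\lambda^l)$, so $\bar s_l\to s_*$. Thus $\gamma_l\to\gamma_*=1+s_*a_*'(s_*)<1$, $\Upsilon_l$ has a limit $\Upsilon_*$, and $NR_l\to\Upsilon_*/(1-\gamma_*^2)$.

These limits show that Eq.~(\ref{main}) implies Eq.~(\ref{three}). Put $\epsilon_l^2=(l+1)/N$ if $\chi\le1$, and $\epsilon_l^2=1/N$ if $\chi>1$. In all phases,
\begin{equation}\label{eps}
R_l\asymp\epsilon_l^2,\qquad \bar s_l\epsilon_l^2\le K/N,\qquad \sum_{k=0}^l\gamma_k\gamma_{k+1}\cdots\gamma_{l-1}\le KN\epsilon_l^2.
\end{equation}
Call $l$ \emph{admissible} if $\chi>1$ or $l\le N$. For all other $l$, Eq.~(\ref{main}) is trivial.

\section{Propagation of two inputs at finite width}\label{pair}

Let $\cF_l$ be generated by the inputs and the first $l$ layers, and let $\E_l$ be the corresponding conditional mean. We write $X=\cO(x)$ if $\|X\|_p\le K_px$ for every $p$ and all $N\ge N_0(p)$. We write $X=\cO_l(x)$ for the same bounds conditionally on $\cF_l$. A variable is \emph{centered} if it is $\cF_{l+1}$-measurable with $\E_l$-mean zero. For $p\ge2$ and $\E[\xi|X]=0$, one has~\cite{Rio}
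\begin{equation}\label{rio}
\|X+\xi\|_p^2\le\|X\|_p^2+(p-1)\|\xi\|_p^2.
\end{equation}
Iterating this bounds martingales and independent sums.

We also need inverse moments. If $Y_i\ge0$ are i.i.d.\ with $\E Y_1^{-\theta}\le K$ for some fixed $\theta>0$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{neg}
\E\Bigl(\frac1N\sum_iY_i\Bigr)^{-p}\le\bigl(\E Y_1^{-p/N}\bigr)^N\le K^{p/\theta}\qquad(N\ge p/\theta).
\end{equation}

For independent inputs $\bv_a$, put $q_a^l=\sigma_b+g|\bh_a^l|^2/N$ and $s_{ab}^l=g|\bh_a^l-\bh_b^l|^2/N$. We often omit $l$ and mark layer $l+1$ by a superscript $+$. Given $\cF_l$, the pre-activations at different neurons of the next layer are i.i.d.\ Gaussian vectors with these parameters. Hence $\E_lq_a^+=V(q_a)$ and $\E_ls^+=G(q_1,q_2,s)$, where $s=s_{12}$.

Suppose $q_1,q_2\in\mathcal I$ and $s>0$. By Eq.~(\ref{sandwich}), the variables $q_a^+-V(q_a)$, $s^+/G-1$ and $(r^+-\E_lr^+)/\sqrt s$ are all $\cO_l(N^{-1/2})$. By Eq.~(\ref{neg}), $G/s^+=\cO_l(1)$. Since $0\le x-1-\ln x\le(x-1)^2/x$, it follows that $\E_l\ln(s^+/G)=O(1/N)$.

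\begin{lemma}\label{moments}
For an integer $p\ge2$, any two states in $[-1,1]^N$ at layer $m\ge1$, and any $l\ge m$,
\[
\E_m(s^l)^p\le K(\chi^{l-m}s^m)^pe^{K(l-m)/N}.
\]
If $\chi=1$, then also $\E_1(s^l)^p\le Kl^{-p}$ for $1\le l\le N$.
\end{lemma}

\begin{proof}
We may assume $s>0$. Let $x_a=\ln(q_a/q_*)$, $\alpha=q_*\chi'(q_*)/(2\chi)$, and
\[
\Lambda=\ln\chi+\alpha(x_1+x_2)+K_0(x_1^2+x_2^2).
\]
A smooth, positive, symmetric function on $\mathcal I^2$ that equals $\chi(q)$ on the diagonal is at most $e^\Lambda$, once $K_0$ is large. Equations~(\ref{even}) and~(\ref{mono}), with $\bar s=0$, thus give $\ln(G/s)\le\Lambda-cs+K\rho^2$.

For a second bound, let $s_0=(\sqrt{q_1}-\sqrt{q_2})^2$, the value at which $z_a=\sqrt{q_a}Z$. By Cauchy--Schwarz, $G(q_1,q_2,s_0)$ is at most $s_0$ times the average of $\chi_\parallel(u^2)$ over $u$ between $\sqrt{q_1}$ and $\sqrt{q_2}$. Moreover $\partial_sG\le\sqrt{\chi(q_1)\chi(q_2)}$. Equation~(\ref{V}) now gives $G\le se^\Lambda-cs_0$, so $\ln(G/s)\le\Lambda-c\rho^2$. A convex combination of the two bounds eliminates $\rho$:
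\[
G\le se^{\Lambda-cs}.
\]

In the variable $x=\ln(q/q_*)$, the map $V$ sends $x$ to $\tilde x=V'(q_*)x+O(x^2)$, with $|\tilde x|\le\lambda|x|$. Let $\psi(q)=p\alpha x/[1-V'(q_*)]+K_1x^2$. For $K_1$ large,
\[
p\alpha x+pK_0x^2+\psi(V(q))\le\psi(q)\quad\text{on }\mathcal I.
\]
Put $\mathcal V=s^pe^{\psi(q_1)+\psi(q_2)}\asymp s^p$. Expand $\mathcal V^+$ in $(s^+/G,q_1^+,q_2^+)$ around the conditional mean. The linear term has mean zero and the remainder has relative mean $O(1/N)$. Hence
\[
\E_l\mathcal V^+\le(1+K/N)\chi^p(1-cs)\mathcal V.
\]
This proves the first claim. If $\chi=1$, Jensen's inequality shows that $v_l=\E_1\mathcal V^l$ obeys $v_{l+1}\le(1+K/N)v_l(1-cv_l^{1/p})$. Thus $v_{l+1}^{-1/p}\ge(v_l^{-1/p}+c)/(1+K/N)$, which proves the second.
\end{proof}

\begin{lemma}\label{two}
Let $S^l=s^l/\bar s_l$. Uniformly over admissible $l$,
\[
q_a^l-\bar q_l=\cO(N^{-1/2}),\qquad r^l=\cO\bigl(\sqrt{\bar s_l/N}\bigr),\qquad S^l-1=\cO(\epsilon_l).
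\]
\end{lemma}

\begin{proof}
The case $l=0$ is Eq.~(\ref{input}). For $l\ge1$ we have $q_a\in\mathcal I$ and $|r|\le K\sqrt s$. Also $S=\cO(1)$, by Lemma~\ref{moments} if $\chi\le1$ and trivially otherwise. The event $\max_{a,b\le2}|\bv_a\cdot\bv_b/N-\delta_{ab}|\le1/4$ fails with probability $O(N^{-p})$ for every $p$. By Cauchy--Schwarz we may therefore condition on it. Then $q_a^l\in\mathcal I$ and $0<s^l\le4g$ for all $l\ge0$, almost surely.

\emph{Lengths and alignment.} Let $\eta$ denote any nonnegative variable with $e^\eta-1=\cO_l(N^{-1/2})$. This class is closed under sums and constant multiples, and contains $|\ln(s^+/G)|$. Put $x=\sum_{a\le2}|\ln(q_a/\bar q_l)|$. As $x^+$ and $\rho^+$ are bounded, the one-step estimates give
\[
x^+\le\lambda x+\eta,\qquad |\rho^+|\le V'(\tilde q)\sqrt{s/G}\,|\rho|+\eta,
\]
with $\tilde q$ between $q_1$ and $q_2$. The coefficient of $|\rho|$ is always bounded. Furthermore,
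\[
G/s=g\E\zeta^2\phi'(z_1)^2+O(\sqrt s)\ge\chi_\parallel(q_1)-K\sqrt s,
\]
because the main term is a convex combination of $\chi(q_1)$ and $\chi_\parallel(q_1)$.

By Eq.~(\ref{V}) at $q_*$, there are $l_0$, $c_0>0$ and $\lambda'<1$ such that the coefficient is at most $\lambda'$ when $l\ge l_0$ and $s,x\le c_0$. If $s>c_0$ or $x>c_0$, then $|\rho|\le Kx$. Thus
\begin{equation}\label{rho}
|\rho^+|\le\lambda'|\rho|+Kx+\eta\qquad(l\ge l_0).
\end{equation}
It follows that $x$ and $\rho$ are $\cO(N^{-1/2})$ at all depths. This proves the first two claims.

\emph{Distances.} Let $y=\ln S$ and $\delta=q-\bar q_l$, where $q=(q_1+q_2)/2$. We claim that
\begin{equation}\label{y}
y^+=(1-d)y+\alpha_l\delta+\ln(s^+/G)+O(\delta^2+\rho^2).
\end{equation}
Here $\alpha_l=\partial_q\ln a(\bar q_l,\bar s_l)$ is bounded, and $d\in[0,1]$ is $\cF_l$-measurable with $d|y|\ge c|s-\bar s_l|$.

Indeed, Eq.~(\ref{even}) gives $y^+=y+\ln[a(q,s)/a(\bar q_l,\bar s_l)]+\ln(s^+/G)+O(\rho^2)$. If $|\delta|\le\sigma_b/2$, define $d$ by $d\cdot y=\ln[a(q,\bar s_l)/a(q,s)]$. Equation~(\ref{mono}) gives the lower bound on $d$, and $d\le1$ because $f$ increases in $s$. If $|\delta|>\sigma_b/2$, every bounded term is $O(\delta^2)$, so we may take $d\cdot y=(s-\bar s_l)/(4g)$.

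\emph{The case $\chi\le1$.} By Eq.~(\ref{V}), products of consecutive factors $V'(\bar q_l)$ decay geometrically. Hence $\beta_l=\alpha_l+V'(\bar q_l)\beta_{l+1}$ has a bounded solution. Since $\E_l\delta^+=V'(\bar q_l)\delta+\cO(1/N)$, the variable $\hat y=y+\beta_l\delta$ satisfies
\[
\hat y^+=(1-d)\hat y+d\,\beta_l\delta+\xi+\cO(1/N),
\]
where $\xi=\cO(N^{-1/2})$ is centered. By convexity, $|(1-d)\hat y+d\,\beta_l\delta|^p\le|\hat y|^p+|\beta_l\delta|^p$. Equation~(\ref{rio}) then gives $\|\hat y^+\|_p\le(\|\hat y\|_p^2+K/N)^{1/2}+K/N$, whence
\[
\|\hat y^+\|_p^2\le(1+1/N)\|\hat y\|_p^2+K/N.
\]
So $y=\cO(\epsilon_l)$ for $l\le N$. The claim follows from $|S-1|\le(1+S)|y|$.

\emph{The case $\chi>1$.} Now $\bar s_l\ge c$, so $d|y|\ge c\min(|y|,1)$. Let $\Phi=|y|+K_1|\rho|+K_1^2x$ with $K_1$ large. The bound on $x^+$ and Eqs.~(\ref{rho}) and~(\ref{y}) give $\Phi^+\le\Phi-c\min(\Phi,1)+\eta$ for $l\ge l_0$. Thus $U=e^\Phi-1$ satisfies
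\[
U^+\le e^{-c}Ue^\eta+e^\eta-1,\qquad
\|U^+\|_p\le e^{-c}(1+KN^{-1/2})\|U\|_p+KN^{-1/2}.
\]
For $l<l_0$ the same holds with $K$ in place of $e^{-c}$. Initially $U=\cO(N^{-1/2})$, so this remains true at all depths. Finally, $|S-1|\le U$.
\end{proof}

\section{Derivation of the depth-uniform law}\label{four}

We prove Eq.~(\ref{main}) for admissible $l$. For four independent inputs, set
\[
T_l=\frac{g}{N\bar s_l}(\bh_1^l-\bh_2^l)\cdot(\bh_3^l-\bh_4^l)=\tfrac12(S_{14}+S_{23}-S_{13}-S_{24})=\cO(\epsilon_l).
\]
The two differences are independent and have second-moment matrix $2\bC^l$. Therefore
\begin{equation}\label{replica}
1/D^l=\langle T_l^2\rangle/\langle S^l\rangle^2.
\end{equation}
By Lemma~\ref{two}, $\langle S^l\rangle=1+\cO(\epsilon_l)$. In view of Eq.~(\ref{eps}) and Chebyshev's inequality, it suffices to prove
\begin{equation}\label{goal}
\|\langle T_l^2\rangle-R_l\|_2\le K\epsilon_l^3.
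\end{equation}

\emph{Step 1: a linear recursion.} Let $\delta_a=q_a-\bar q_l$. Expand Eq.~(\ref{even}) at $(\bar q_l,\bar s_l)$, using $|\partial_q^2f|\le Ks$. By Lemma~\ref{two} and Eq.~(\ref{eps}), each of
\[
(q_a-q_b)^2,\quad (s_{ab}+\bar s_l)\delta_a^2,\quad (s_{ab}-\bar s_l)^2,\quad (\delta_a-\delta_1)(s_{ab}-\bar s_l)
\]
is $\cO(\bar s_l/N)$. Hence
\[
\E_ls_{ab}^+=\bar s_{l+1}+\tfrac12(\delta_a+\delta_b)\partial_qf+(\partial_sf+\delta_1\partial_q\partial_sf)(s_{ab}-\bar s_l)+\cO(\bar s_l/N).
\]
The first two terms cancel in the alternating sum defining $T$. Thus
\[
T_{l+1}=(\gamma_l+\kappa_l\delta_1)T_l+\xi_l+\cO(1/N),
\]
where $\kappa_l$ is bounded and deterministic, and $\xi_l=T_{l+1}-\E_lT_{l+1}=\cO(N^{-1/2})$.

Let $\theta_l$ be the bounded solution of $\theta_l=\kappa_l/\gamma_l+V'(\bar q_l)\theta_{l+1}$, and put $\hat T_l=(1+\theta_l\delta_1^l)T_l$. Multiplying out gives
\[
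\hat T_{l+1}=\gamma_l\hat T_l+\xi_l+\gamma_l\theta_{l+1}[q_1^+-V(q_1)]T_l+\cO(1/N).
\]
The third term is centered and is $\cO(\epsilon_lN^{-1/2})$. By Eqs.~(\ref{rio}) and~(\ref{eps}), the last two terms accumulate to $\cO(\epsilon_l^2)$. Consequently
\begin{equation}\label{M}
T_l=M_l+\cO(\epsilon_l^2),\qquad\text{where } M_0=T_0,\quad M_{l+1}=\gamma_lM_l+\xi_l.
\end{equation}
In particular $M_l=\cO(\epsilon_l)$.

\emph{Step 2: the noise.} Take four more inputs, and mark the quantities built from them by a tilde. We show that
\begin{equation}\label{noise}
N\E_l\xi_l^2=\Upsilon_l+\cO(\epsilon_l),\qquad N\E_l\xi_l\tilde\xi_l=\cO(\epsilon_l^2).
\end{equation}
Let $z_1,\dots,z_8$ be the pre-activations of one neuron in layer $l+1$. Let $\bar z$ be their average and $\zeta_a=(z_a-\bar z)/\sqrt{\bar s_l}$. Then $T_{l+1}$ is the average over neurons of
\[
F=\frac{g\bar s_l}{\bar s_{l+1}}\int_{\zeta_2}^{\zeta_1}\phi'(\bar z+\sqrt{\bar s_l}u)\,du\int_{\zeta_4}^{\zeta_3}\phi'(\bar z+\sqrt{\bar s_l}u)\,du.
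\]
As a function of $(\bar z,\zeta_1,\dots,\zeta_8)$, $F$ has polynomially bounded derivatives, uniformly in $l$.

Let $\Xi$ be the conditional covariance of this vector. Let $\bar\Xi$ be its value when all $q_a=\bar q_l$ and $s_{ab}=\bar s_l$ for all $a\ne b$. We have
\[
2\operatorname{Cov}(z_a-z_b,z_c)=q_a-q_b-s_{ac}+s_{bc},\quad
2\operatorname{Cov}(z_a-z_b,z_c-z_d)=s_{ad}+s_{bc}-s_{ac}-s_{bd}.
\]
So $\bar\Xi$ is bounded, and Lemma~\ref{two} gives $\Xi-\bar\Xi=\cO(\epsilon_l)$.

Under $\bar\Xi$, the $z_a$ are conditionally independent copies of the variable $z$ in Eq.~(\ref{mf}), given $Z$. Thus $\E_{\bar\Xi}F=0$ and $\E_{\bar\Xi}F^2=\Upsilon_l$. Interpolation gives $\E_\Xi F=\cO(\epsilon_l)$ and $\E_\Xi F^2=\Upsilon_l+\cO(\epsilon_l)$.

The product $F\tilde F$ is odd under each of the four exchanges $\zeta_{2j-1}\leftrightarrow\zeta_{2j}$, all of which preserve $\bar\Xi$. Each of its second partial derivatives remains odd under at least two of them. Hence $\E_\Xi F\tilde F$ vanishes at $\bar\Xi$ together with its first derivative, and is $\cO(\epsilon_l^2)$. This proves Eq.~(\ref{noise}).

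\emph{Step 3: self-averaging.} By Eqs.~(\ref{R}) and~(\ref{M}), the error $e_k=\langle M_k^2\rangle-R_k$ obeys
\[
e_{k+1}=\gamma_k^2e_k+2\gamma_k\langle M_k\xi_k\rangle+\langle\xi_k^2-\Upsilon_k/N\rangle.
\]
Equation~(\ref{replica}) gives $e_0=O(N^{-3/2})$. The variables $\langle M_k\xi_k\rangle$ are martingale differences, with
\[
\E\langle M_k\xi_k\rangle^2=\E[M_k\tilde M_k\,\E_k\xi_k\tilde\xi_k]\le K\epsilon_k^4/N.
\]
Since $\xi_k$ and $\tilde\xi_k$ are centered averages over conditionally i.i.d.\ neurons,
\[
\E_k\xi_k^2\tilde\xi_k^2=\E_k\xi_k^2\,\E_k\tilde\xi_k^2+2(\E_k\xi_k\tilde\xi_k)^2+\cO(N^{-3}).
\]
With Eq.~(\ref{noise}), this gives $\|\langle\xi_k^2-\Upsilon_k/N\rangle\|_2\le K\epsilon_k/N$. By Eq.~(\ref{eps}), each of the two source terms contributes at most $K\epsilon_l^3$ to $\|e_l\|_2$. Finally, $\langle T_l^2\rangle-\langle M_l^2\rangle=\cO(\epsilon_l^3)$. This proves Eq.~(\ref{goal}) and Theorem~\ref{T1}.

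\section{Propagation of tangent frames}\label{frames}

Draw an independent reference input, with trajectory $\bh_\circ^k$ and $q^k=\sigma_b+g|\bh_\circ^k|^2/N$. For $1\le m\le l$, let $\bJ_{m,l}$ be the Jacobian at $\bh_\circ^m$ of the map from layer $m$ to layer $l$. It is almost surely invertible.

Fix $n$. Let $\bQ_m$ be an $N\times n$ matrix with orthonormal columns, chosen without reference to the layers above $m$, and include it in $\cF_m$. Define
\[
\bA_k=(\bJ_{k,k+1}\bQ_k)^T\bJ_{k,k+1}\bQ_k,\qquad \bQ_{k+1}=\bJ_{k,k+1}\bQ_k\bA_k^{-1/2}.
\]
Then $\bJ_{m,l}\bQ_m=\bQ_l\bA_{l-1}^{1/2}\cdots\bA_m^{1/2}$. With $z_i$ the reference pre-activations in layer $k+1$, write
\[
\hat\chi_k=\frac gN\sum_i\phi'(z_i)^2,\qquad \bA_k=\hat\chi_k(\bI+\bX_k).
\]
From now on, $W$ denotes a nonnegative variable with $\|W\|_2\le K\sqrt{1+l/N}$. For $n=1$, the drift in the next lemma corresponds to the expansion in Ref.~\cite{Caesar}.

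\begin{lemma}\label{tangent}
(a) There is a constant $\mu$, independent of $n$, such that for all $l>m$,
\begin{gather*}
\Bigl|\sum_{k=m}^{l-1}\ln\det(\bI+\bX_k)-\Bigl(n\mu-\frac{n(n+1)}2\Upsilon\Bigr)\frac{l-m}N\Bigr|\le KlN^{-3/2}+W,\\
\Bigl|\sum_{k=m}^{l-1}\ln(\hat\chi_k/\chi)\Bigr|\le KlN^{-1/2}+W.
\end{gather*}
(b) Suppose $N\to\infty$, $m/N\to0$ and $l/N\to\tau\in(0,\infty)$. Suppose also that $q^m\to q_*$ and $\bQ_m^T\bh_\circ^m/\sqrt N\to0$ in probability. Then the Gram matrix of $\bJ_{m,l}\bQ_m$, divided by $\prod_{k=m}^{l-1}\hat\chi_k$, converges in law to a positive constant times $\bH_n(\Upsilon\tau)$.
\end{lemma}

\begin{proof}
\emph{Relaxation.} Let $\omega=\sqrt{g/(Nq)}\,\bQ^T\bh_\circ$, so $|\omega|<1$. Given $\cF_k$, the rows $\zeta_i$ of $\sqrt{N/g}\,\bw^{k+1}\bQ_k$ are standard normal in $\mathbb R^n$, with $\operatorname{Cov}(z_i,\zeta_i)=\sqrt q\,\omega$. We have
\[
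\bA=\frac gN\sum_i\phi'(z_i)^2\zeta_i\zeta_i^T,\qquad
\omega^+=(q^+\bA)^{-1/2}\mathbf y,\qquad
\mathbf y=\frac gN\sum_i\phi(z_i)\phi'(z_i)\zeta_i.
\]
The conditional means are
\[
\E_k\bA=\chi(q)\bI+[\chi_\parallel(q)-\chi(q)]\omega\omega^T\succeq\chi_\parallel(q)\bI,\qquad
\E_k\mathbf y=\sqrt q\,V'(q)\omega.
\]
Each of $\bA,\mathbf y,\hat\chi,q^+$ lies within $\cO_k(N^{-1/2})$ of its conditional mean.

Moreover, $1/\hat\chi$ and $\bA^{-1}$ are $\cO_k(1)$. The first bound is Eq.~(\ref{neg}). For the second, group the neurons into blocks of size $n$ and use the superadditivity of $\det^{1/n}$. The determinant of a block is $\prod_i\phi'(z_i)^2$ times a squared Gaussian determinant, so it has a bounded moment of some negative order. Equation~(\ref{neg}) then bounds $1/\det\bA$, and hence $\bA^{-1}$.

Consequently $\omega^+$ lies within $\cO_k(N^{-1/2})$ of an $\cF_k$-measurable vector, whose length is at most $\sqrt\lambda|\omega|$ by Eq.~(\ref{V}). The bounded variable
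\[
\vartheta_k=|\omega_k|+|\ln(q^k/q_*)|+N^{-1/2}
\]
therefore obeys $\vartheta_{k+1}\le\sqrt\lambda\,\vartheta_k+\eta_k$, with $0\le\eta_k=\cO_k(N^{-1/2})$. By convexity, $\vartheta_{k+1}^j\le\sqrt\lambda\,\vartheta_k^j+K\eta_k^j$ for $j=1,2,3$. Summing over $k$ and centering $\eta_k^j$ gives
\begin{equation}\label{sums}
\sum_{k=m}^{l}\vartheta_k^j\le K\vartheta_m^j+KlN^{-j/2}+\cO(\sqrt l\,N^{-j/2}).
\end{equation}

\emph{One-step moments.} We have $\bX=\sum_i\pi_i(\zeta_i\zeta_i^T-\bI)$, where $\pi_i=\phi'(z_i)^2/\sum_j\phi'(z_j)^2$. Given also all the $z_i$, its mean is $\omega\omega^T\sum_i\pi_i(z_i^2/q-1)$. Furthermore, $\bX$ differs by $\cO_k(\vartheta^2)$ from the centered part of $(\bA-\hat\chi\bI)/\chi$. Hence $\bX=\cO_k(\vartheta)$ and
\begin{equation}\label{X}
\E_k\bX=\mu_1\omega\omega^T+O(\vartheta^3),\qquad
\E_kX_{ab}X_{cd}=\frac\Upsilon N(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})+O(\vartheta^3),
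\end{equation}
with $\mu_1=\chi_\parallel(q_*)/\chi-1$.

Similarly, $\omega^+=\lambda_\circ\omega+(\mathbf y-\E_k\mathbf y)/\sqrt{q_*\chi}+\cO_k(\vartheta^2)$, where $\lambda_\circ=V'(q_*)/\sqrt\chi<1$. Thus
\[
\E_k\,\omega^+(\omega^+)^T=\lambda_\circ^2\omega\omega^T+\mu_2\bI/N+O(\vartheta^3),
\]
with $\mu_2=g^2\E[(\phi\phi')(\sqrt{q_*}Z)^2]/(q_*\chi)$. The centered part of $\omega^+(\omega^+)^T$ is $\cO_k(\vartheta N^{-1/2})$. Sum over $k$ and solve for $\sum_k\omega_k\omega_k^T$. With $\mu=\mu_1\mu_2/(1-\lambda_\circ^2)$, we obtain
\begin{equation}\label{drift}
\sum_{k=m}^{l-1}\E_k\bX_k=\mu\frac{l-m}N\bI+\mathcal M_l+O\Bigl(\vartheta_m^2+\vartheta_l^2+\sum_{k=m}^{l-1}\vartheta_k^3\Bigr).
\end{equation}
Here $\mathcal M_l$ is a martingale, and $\|\mathcal M_l\|_2^2\le K(1+l/N)/N$ by Eq.~(\ref{sums}).

\emph{Part (a).} The inverse moments justify the expansion
\[
\E_k\ln\det(\bI+\bX)=\tr\E_k\bX-\tfrac12\E_k\tr\bX^2+O(\vartheta^3).
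\]
By Eq.~(\ref{X}), $\E_k\bX^2=(n+1)\Upsilon\bI/N+O(\vartheta^3)$. Also $\E_k\ln(\hat\chi/\chi)=O(\vartheta)$. The centered parts of $\ln\det\bA$ and $\ln\hat\chi$ are $\cO_k(N^{-1/2})$, so their sums can be absorbed in $W$. Equations~(\ref{sums}) and~(\ref{drift}) give (a).

\emph{Part (b).} Now $\E\sum_k\vartheta_k^3\to0$ and $\E\sum_k\vartheta_k^2\le K$, over any range of $O(N)$ layers starting at $m$. Put
\[
\mathbf Y_k=(\bI+\bX_k)^{1/2}-\bI=\bX_k/2-\bX_k^2/8+O(|\bX_k|^3),\qquad
\mathbf S_N(t)=\sum_{m\le k<tN}\mathbf Y_k.
\]
By Eqs.~(\ref{X}) and~(\ref{drift}) and Doob's inequality, the compensator of $\mathbf S_N$ converges locally uniformly in probability to $\mu_3t\bI$, where $\mu_3=\mu/2-(n+1)\Upsilon/8$. The predictable covariance of $\mathbf S_N$ converges to that of $\mathbf B(\Upsilon t)/2$, and $\sum_k\E|\mathbf Y_k|^3\to0$. The martingale functional central limit theorem~\cite{EK} shows that $\mathbf S_N$ converges in law to $\mathbf S(t)=\mathbf B(\Upsilon t)/2+\mu_3t\bI$.

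We use the following case of the Kurtz--Protter theorem~\cite{KP}. Suppose $\mathbf S_N$ converges in law to a continuous process $\mathbf S$. Suppose also that, on compact intervals, the expected quadratic variation of its martingale part and the expected total variation of its compensator are bounded in $N$. Then the solutions of $d\bL=d\mathbf S_N\,\bL_-$ with $\bL(0)=\bI$ converge in law to the solution of $d\bL=d\mathbf S\,\bL$.

Both expectations are at most $K\E\sum_k\vartheta_k^2$ here. The solutions are the ordered products of the $(\bI+\bX_k)^{1/2}$. The drift $\mu_3\bI$ only multiplies the limit by a deterministic scalar. This proves (b).
\end{proof}

\section{The ordered phase beyond the mean-field regime}\label{deep}

Throughout this appendix $\chi<1$. For $1\le m<l$, put $\tilde\bC=\bJ_{m,l}\bC^m\bJ_{m,l}^T$.

\emph{Linearization.} Let $\bu^k=\bh^k-\bh_\circ^k$ and $\mathbf e^{k+1}=\bu^{k+1}-\bJ_{k,k+1}\bu^k$. Taylor's formula gives $|e_i^{k+1}|\le[\bw^{k+1}\bu^k]_i^2$. By Lemma~\ref{moments},
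\[
\E|\mathbf e^{k+1}|^2\le3N\E(s^k)^2\le KN\chi^{2k}e^{Kk/N}.
\]
Applying the same lemma to two states that approach each other, and using Fatou's lemma, we get $\E_k|\bJ_{k,l}\mathbf e|^2\le K\chi^{l-k}e^{K(l-k)/N}|\mathbf e|^2$ for every $\cF_k$-measurable $\mathbf e$.

Now $\bu^l-\bJ_{m,l}\bu^m=\sum_{k=m+1}^l\bJ_{k,l}\mathbf e^k$. Let $\Omega=\langle|\bu^l-\bJ_{m,l}\bu^m|^2\rangle$, with the reference input fixed. Minkowski's inequality gives $\E\Omega\le KN\chi^{l+m}e^{Kl/N}$, so
\begin{equation}\label{Omega}
\mathbb P\bigl(\Omega>N\chi^{l+m/2}\bigr)\le K\chi^{m/2}e^{Kl/N}.
\end{equation}

The matrices $\bC^l$ and $\tilde\bC$ are the covariances of $\bu^l$ and $\bJ_{m,l}\bu^m$. Their distance in trace norm is therefore at most $2(\Omega\tr\tilde\bC)^{1/2}+\Omega$. Hence, if $\Omega\le N\chi^{l+m/2}$ and $\tr\tilde\bC\ge N\chi^{l+m/4}$, then
\begin{equation}\label{lin}
\bigl|\tr\bC^l/\tr\tilde\bC-1\bigr|+\bigl|1/D^l-1/D(\tilde\bC)\bigr|\le K\chi^{m/8}.
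\end{equation}

\emph{Gaussian probes.} Put $\Psi(\bC)=\ln[1-1/D(\bC)]$. For independent $\bu_1,\bu_2\sim\mathcal N(0,\bC)$, the mean of $|\bu_1|^2$ is $\tr\bC$, and the mean of their Gram determinant is $(\tr\bC)^2e^{\Psi(\bC)}$.

By the Carbery--Wright inequality~\cite{CW}, a nonzero polynomial $P\ge0$ of degree at most four in Gaussian variables obeys $\mathbb P(P\le x\E P)\le Kx^{1/4}$, with $K$ independent of the dimension. With Markov's inequality, this gives $\|\ln(P/\E P)\|_2\le K$.

Suppose $D^m>1$, and draw $\bu_1,\bu_2$ with covariance $\bC^m$, using independent randomness. Given the network and the reference input, their images under $\bJ_{m,l}$ are Gaussian with covariance $\tilde\bC$. Apply the last bound to the squared length and the Gram determinant, before and after the map. Then apply Lemma~\ref{tangent}(a) to the spans of $\bu_1$ and of $\bu_1,\bu_2$. In $\Psi$ the factors $\hat\chi_k$ cancel, and $(2\mu-3\Upsilon)-2(\mu-\Upsilon)=-\Upsilon$. Thus, on the event $D^m>1$,
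\begin{subequations}\label{probe}
\begin{gather}
\ln\tr\tilde\bC\ge\ln\tr\bC^m+(l-m)\ln\chi-KlN^{-1/2}-W,\\
\bigl|\Psi(\tilde\bC)-\Psi(\bC^m)+\Upsilon(l-m)/N\bigr|\le KlN^{-3/2}+W.
\end{gather}
\end{subequations}

We shall start from $m_0=\lceil N^{3/4}\rceil$. By Theorem~\ref{T1} and Lemma~\ref{two}, with probability tending to one,
\begin{equation}\label{start}
D^{m_0}\ge cN^{1/4},\qquad \tr\bC^{m_0}\ge cN\chi^{m_0}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T2}]
\emph{Convergence.} Take $m=m_0$. Since $lN^{-1/2}=o(m)$, Eqs.~(\ref{Omega})--(\ref{start}) show that $1/D^l-1/D(\tilde\bC)\to0$ in probability.

Let $\bU$ have $n$ independent columns with law $\mathcal N(0,\bC^m/\tr\bC^m)$. The Frobenius norm of this covariance is $(D^m)^{-1/2}\to0$. Hence $\bU^T\bU\to\bI$ and $\bU^T\bh_\circ^m/\sqrt N\to0$ in probability. Lemma~\ref{tangent}(b) applies to $\bQ_m=\bU(\bU^T\bU)^{-1/2}$, with an arbitrary frame if $\bU^T\bU$ is singular. So the Gram matrix $\mathbf G$ of $\bJ_{m,l}\bU$ satisfies $D(\mathbf G)\to D(\bH_n(\Upsilon\tau))$ in law.

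For $n$ centered Gaussian samples with covariance of unit trace, the empirical second-moment matrix has mean squared error at most $3/n$, both in its trace and in Frobenius norm. It has the same $D$ as the Gram matrix. As $1/D\in[0,1]$, this gives $\E|1/D(\mathbf G)-1/D(\tilde\bC)|\le K_0/\sqrt n$, with an absolute constant $K_0$.

Every subsequential limit law of $1/D^l$ is thus within Wasserstein-1 distance $K_0/\sqrt n$ of the law of $1/D(\bH_n(\Upsilon\tau))$, for every $n$. Both sequences therefore converge to the same law on $[0,1]$. It defines $1/\mathcal D(\Upsilon\tau)$, and $\Upsilon\tau$ takes every positive value.

\emph{Finiteness.} By It\^o's formula, $\bH=\bH_n$ has no drift and has covariation
\begin{equation}\label{bracket}
d[H_{ab},H_{cd}]=(H_{ac}H_{bd}+H_{ad}H_{bc})\,dt.
\end{equation}
With $p_k=\tr\bH^k$, the bounded process $D=p_1^2/p_2$ has drift
\[
D\Bigl(\frac2D-D-1+\frac{8p_4}{p_2^2}-\frac{8p_3}{p_1p_2}\Bigr)\le D(9-D).
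\]
So $\frac d{dt}\E D\le\E D\,(9-\E D)$, which implies $\E D\le9+1/t$ for every $n$. By Fatou's lemma, $\E\mathcal D(t)\le9+1/t$. In particular $\mathcal D(t)$ is finite, so the convergence of $1/D$ gives that of $D$.

\emph{Randomness.} Each $H_{aa}$ is a geometric Brownian motion, so all moments of the entries of $\bH(t)$ are bounded uniformly in $n$. Put
\begin{gather*}
a_1=\E H_{11}H_{22},\qquad a_2=\E H_{12}^2,\\
b_1=\E H_{11}H_{22}H_{33},\qquad b_2=\E H_{11}H_{23}^2,\qquad b_3=\E H_{12}H_{23}H_{31}.
\end{gather*}
By permutation symmetry, $\E p_2/\E p_1^2\to a_2/a_1$ and $\E p_1p_2/\E p_1^3\to b_2/b_1$ as $n\to\infty$. If $\mathcal D(t)$ were constant, uniform integrability would make both limits equal to $1/\mathcal D(t)$.

Equation~(\ref{bracket}) gives
\[
\dot a_1=2a_2,\quad \dot a_2=a_1+a_2,\quad \dot b_1=6b_2,\quad \dot b_2=b_1+b_2+4b_3,\quad \dot b_3=3b_2+3b_3.
\]
Solving from $\bH(0)=\bI$, with $x=e^t$, we find
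\[
\frac{a_2}{a_1}=\frac{x^3-1}{x^3+2},\qquad \frac{b_2}{b_1}=\frac{2x^9+3x^4-5}{2(x^9+9x^4+5)}.
\]
The second ratio minus the first has the sign of $2x^6-5x^4+8x-5$. This polynomial vanishes with its derivative at $x=1$, and its second derivative $60x^2(x^2-1)$ is positive for $x>1$. The two ratios therefore differ for every $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Choose $j_*$ with $2^{j_*}N\le l<2^{j_*+1}N$. Put $l_{-1}=m_0$ and $l_j=\lfloor2^{j-j_*}l\rfloor$ for $0\le j\le j_*$. Then $2^jN\le l_j<2^{j+1}N$ and $l_{j-1}\ge2^{j-1}N^{3/4}$. Let $\Omega_j$, $W_j$ and $\tilde\bC_j$ be the quantities above for the passage from layer $l_{j-1}$ to layer $l_j$.

Fix $M\ge1$. Consider the event on which Eq.~(\ref{start}) holds and, for all $j$,
\[
W_j\le M2^{3j/4},\qquad \Omega_j\le N\chi^{l_j+l_{j-1}/2}.
\]
By Chebyshev's inequality and Eq.~(\ref{Omega}), it fails with probability at most
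\[
o(1)+K\sum_{j\ge0}\bigl(M^{-2}2^{-j/2}+\chi^{2^{j-2}N^{3/4}}e^{K2^j}\bigr)\le K/M^2+o(1).
\]
On this event, for a large constant $K_1$ and all $N\ge N_0(M)$, we prove by induction that
\begin{gather*}
\ln\tr\bC^{l_j}\ge\ln N+l_j\ln\chi-K_12^j\sqrt N,\\
\bigl|\Psi(\bC^{l_j})+\Upsilon l_j/N\bigr|\le K_1\bigl(M2^{3j/4}+2^jN^{-3/2}\bigr).
\end{gather*}

For $j=-1$ these bounds follow from Eq.~(\ref{start}). Assume them for $j-1$, so that in particular $D^{l_{j-1}}>1$. The allowed errors grow geometrically in $j$. Hence, for $K_1$ large, Eq.~(\ref{probe}) gives both bounds for $\tilde\bC_j$ with a margin of at least one.

Since $2^j\sqrt N=o(l_{j-1})$ uniformly in $j$, Eq.~(\ref{lin}) applies. Its error $K\chi^{l_{j-1}/8}$ is less than half of $1-1/D(\tilde\bC_j)\ge e^{-KK_1M2^j}$, again uniformly in $j$ for large $N$. Replacing $\tilde\bC_j$ by $\bC^{l_j}$ thus changes each logarithm by less than one. This completes the induction.

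At $j=j_*$, with probability at least $1-K/M^2-o(1)$,
\[
\Bigl|\frac Nl\ln\Bigl(1-\frac1{D^l}\Bigr)+\Upsilon\Bigr|\le KM(N/l)^{1/4}+KN^{-3/2}.
\]
Since $M$ is arbitrary, the left side tends to zero in probability. In particular $D^l\to1$, and $\ln(D^l-1)=\ln(1-1/D^l)+\ln D^l$ gives the theorem.
\end{proof}

\end{document}
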